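# Episodic Linear Quadratic Regulators with Low-rank Transitions and Unknown Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Linear Quadratic Regulator (LQR) with rank-$m$ transitions can be learned with regret nearly independent of the state dimension $d$, provided that the $d\times d$ cost matrices are given. When the states are images, the agent usually receives only a scalar cost. We determine the minimax regret under this feedback. For $K$ episodes of length $H$, $d_u$ inputs, unknown stable dynamics and unknown full-rank cost matrices, it is
$$\widetilde\Theta\big(H\min\{d_u\sqrt{mK},\ d_uK^{2/3},\ K\}\big).$$
The upper bound needs no controllability, isotropy or excitation condition. The lower bound holds even when the dynamics are known and the costs are observed exactly. If exact costs are combined with a Gaussian-type fourth moment condition on the noise, regret $\widetilde O(Hd_u\sqrt K)$ is attainable at every rank, and this is also optimal for large rank.

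## 1 Introduction

Control from images combines a very large state space with simple underlying physics. The LQR is a convenient model for this combination. A state $x\in\mathbb R^d$ moves to $Ax+Bu+w$ under a control $u\in\mathbb R^{d_u}$ and a noise $w$, and the agent pays $x^\top Qx+u^\top Ru$. A learning agent is judged by its *regret*, its excess cost over the optimal policy.

Wang and Yang (2020) model the simple physics by requiring $[A\ \ B]$ to have rank $m\ll d$. For $d_u=\Theta(m)$, they give a regret bound $\widetilde O(m^{3/2}\sqrt K)$ over $K$ episodes. Their agent knows the cost matrices, so their Cart-Pole experiment needs a hand-built quadratic penalty on pixels. The environment itself returns one number per step. Learning the penalty from such numbers brings back about $d^2$ unknowns, on which low-rank transitions impose no constraint. This suggests the following question.

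> *What is a low-rank transition worth to an agent that observes its costs but does not know the cost matrices?*

We show that the minimax regret is, up to logarithms,
$$H\min\{d_u\sqrt{mK},\ d_uK^{2/3},\ K\}.$$
This has three consequences.

1. For $d_u=\Theta(m)$, the rate $m^{3/2}\sqrt K$ is attainable without knowing the costs. For $m\le K^{1/3}$ it is then unimprovable, even under all the other assumptions of Wang and Yang.
2. A bound on the rank stops being useful at $m\asymp K^{1/3}$.
3. The dependence on $m$ comes from the unknown costs. Our bound becomes $\widetilde O(Hd_u\sqrt K)$ at any rank if the costs are known, or if they are observed exactly and the noise is regular (Assumption 3).

The main difficulty in the upper bound is that the relevant subspace cannot be read off by principal component analysis. The noise may be largest outside it, and directions inside it may be barely excited. Our algorithm does not estimate the subspace. It learns to forecast the next state and uses the forecasts as the features of its controller. These features can span all of $\mathbb R^d$, but their total squared distance from the range of $A$ is small. That is enough to bound the log-determinant in the regret by $\widetilde O(m)$.

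**Related works.** With known costs, Abbasi-Yadkori and Szepesvári (2011) obtained $\sqrt T$ regret over $T$ steps, and Simchowitz and Foster (2020) found the rate $\sqrt{d_u^2dT}$. Perdomo et al. (2021) replaced $d$ by spectral quantities of the noise, again with known costs.

Scalar feedback is the subject of bandit control (Cassel and Koren, 2020; Plevrakis and Hazan, 2020; Sun et al., 2023). The $\sqrt T$ bounds there allow more general costs but grow polynomially with $d$. Ghai et al. (2023) remove $d$ by exploring in action space, with rates no better than $T^{2/3}$. Our $K^{2/3}$ upper bound is a variant of that approach. Mhammedi et al. (2020) and Tian et al. (2023) give sample complexities for costs defined on a latent state. For MDPs with unstructured losses, Liu et al. (2024) show that low-rank transitions do not remove the dependence on the number of states. To our knowledge, neither a dimension-free $\sqrt K$ bound with unknown costs nor the sharp dependence on the rank was known.

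We borrow several tools:

- the zero-input parametrization of Simchowitz et al. (2020);
- the feature-preconditioned Newton step of Simchowitz (2020);
- the spherical gradient estimator of Flaxman et al. (2005);
- a fitted control variate, as in Gu et al. (2017).

Our lower bounds use Assouad's method. They are closest to the bounds for quadratic bandits (Shamir, 2013) and contextual pricing (Zhao et al., 2024), both of which rely on noisy feedback.

## 2 Preliminaries and Notations

There are $K\ge2$ episodes of $H\ge2$ steps. In episode $k$,
$$x_{k,h+1}=Ax_{k,h}+Bu_{k,h}+w_{k,h},\qquad c_{k,h}=x_{k,h}^\top Q_hx_{k,h}+u_{k,h}^\top R_hu_{k,h},$$
with $u_{k,H}=0$. The agent sees $x_{k,h}$, chooses $u_{k,h}$, and then sees $\tilde c_{k,h}=c_{k,h}+\xi_{k,h}$. The costs are *exact* if $\xi\equiv0$. The matrices $A,B,Q_h,R_h$ and all distributions are unknown.

We drop $k$ within an episode, and quantities with step index $h\le0$ are zero. The norm $\|\cdot\|$ is the Euclidean or operator norm. We write $\|z\|_V^2=z^\top Vz$ for vectors and $\|M\|_V^2=\operatorname{tr}(MVM^\top)$ for matrices.

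The optimal policy is $u_h=\mathcal K_hx_h$, where $\Psi_H=Q_H$ and
$$\begin{aligned}
L_h&=(R_h+B^\top\Psi_{h+1}B)^{-1}B^\top\Psi_{h+1},\qquad \mathcal K_h=-L_hA,\qquad \bar A_h=A+B\mathcal K_h,\\
\Psi_h&=Q_h+\mathcal K_h^\top R_h\mathcal K_h+\bar A_h^\top\Psi_{h+1}\bar A_h .
\end{aligned}\tag{1}$$

**Zero-input states.** Let $y_1=x_1$, $y_{h+1}=Ay_h+w_h$, and $G_j=A^{j-1}B$. Then
$$x_h=y_h+\sum_{j\ge1}G_ju_{h-j}.$$
For fixed $y$, the total cost of the episode is a quadratic function $F(u)$ of $u=(u_1,\dots,u_{H-1})$. Its Hessian is a deterministic matrix $2\mathcal H$, and
$$\nabla_hF(u)=2R_hu_h+2\sum_{t>h}G_{t-h}^\top Q_tx_t .\tag{2}$$

**Performance Measure.** Let $u_k^*$ be the controls that the optimal policy would play in episode $k$. The regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\mathbb E\,[F_k(u_k)-F_k(u_k^*)].$$

## 3 Learning with Unknown Costs

**Assumption 1 (Stability and boundedness).** For a known $C\ge4$:

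1. $\|A^j\|\le Ce^{-j/C}$ for $0\le j\le H$, and $\|B\|\le C$.
2. $I\preceq Q_h\preceq CI$ and $I\preceq R_h\preceq CI$.
3. All $x_{k,1}$, $w_{k,h}$, $\xi_{k,h}$ are independent and have norm at most 1. The $w_{k,h}$ and $\xi_{k,h}$ have mean zero.

We write $a\lesssim b$ if $a\le c_0(C\log 2K)^{c_0}b$ for an absolute constant $c_0$. This hides no further dependence on $d,d_u,m$ or $H$.

Wang and Yang assume that the optimal closed loop contracts, whereas item 1 concerns the open loop. Item 1 serves only to make the bounds linear in $H$. If merely $\|A\|\le1$, it holds once $C\ge H$, and our bounds are polynomial in $H$. For fixed $H$, it holds for any bounded $A$ with a suitable $C$.

**Assumption 2 (Low rank).** $\operatorname{rank}A\le m$ for a known $m\ge1$.

Call a random vector $v$ with covariance $\Sigma$ *regular* if $\bar v=v-\mathbb Ev$ satisfies
$$\operatorname{Var}(\bar v^\top X\bar v)\le C\operatorname{tr}(X\Sigma X\Sigma)\quad\text{for all symmetric }X.$$
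Examples include uniform vectors on spheres and linear images of vectors with independent coordinates of bounded kurtosis. The next assumption is needed only for Theorem 2.

**Assumption 3 (Exact costs, regular noise).** The costs are exact. The vectors $x_{k,1}$ and $w_{k,h}$ are regular, and their laws do not depend on $k$.

### 3.1 Online Control Design

Set $C_1=C^{17}$, $\Lambda=2C_1^2$ and $\ell=\lceil C_1\log(\Lambda K)\rceil$. Then
$$\sum_{j\ge0}C_1e^{-j/C_1}\le\Lambda,\qquad\sum_{j\ge\ell}C_1e^{-j/C_1}\le1/K.\tag{3}$$
A bounded sequence $v=(v_1,\dots,v_{H-1})$ is *causal* if $v_h$ is a function of $x_1,w_1,\dots,w_{h-1}$ and of randomness independent of the episode's noise.

**Proposition 1.** *Under Assumption 1:*

*(i) $u_h^*=\sum_{j=0}^{h-1}T_{h,j}Ay_{h-j}$ for deterministic matrices $T_{h,j}$. Both $C\|T_{h,j}\|$ and $\|G_j\|$ are at most $C_1e^{-j/C_1}$ for $j<H$.*

*(ii) $I\preceq\mathcal H\preceq C(1+\Lambda^2)I$. For causal $u$ and $v$,*
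$$\mathbb E[F(u)-F(u^*)]=\mathbb E\|u-u^*\|_{\mathcal H}^2,\qquad \mathbb E\langle\nabla F(u),v\rangle=2\,\mathbb E\langle\mathcal H(u-u^*),v\rangle .$$

The proof is in Appendix A. By (i), the optimal control depends only on the forecasts $Ay_t$, whatever the cost matrices are. Our controller has the same form.

The algorithm has a budget $N$, a regularizer $\lambda$, and an exploration radius $\delta=\sqrt{N/K}$. We use three configurations.

| | $N$ | $\lambda$ | forecaster $\hat A_h$ | cost model $\omega_h$ |
|---|---|---|---|---|
| (a) | $\lceil d_u\sqrt{mK}\rceil$ | $N/\min\{m,d_u\}$ | learned | fixed at $0$ |
| (b) | $\lceil d_uK^{2/3}\rceil$ | $N/d_u$ | fixed at $I$ | fixed at $0$ |
| (c) | $\lceil d_u\sqrt K\rceil$ | $N/d_u$ | fixed at $I$ | learned |

Given estimates $\hat G_j$, the agent computes and plays
$$\begin{aligned}
\hat y_h&=\operatorname{clip}\Big(x_h-\sum_j\hat G_ju_{h-j}\Big),\qquad z_h=\hat A_h\hat y_h,\\
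\phi_h&=(z_h,\dots,z_{h-\ell+1})\in\mathbb R^{\ell d},\qquad u_h=M_h\phi_h+\eta_h .
\end{aligned}\tag{4}$$
Here clip is the projection onto the ball of radius $\Lambda$. The $\eta_h$ are independent and uniform on the sphere of radius $\delta$.

A cost model is a triple $\omega_h=(\hat Q_h,\hat R_h,\hat b_h)$ of two symmetric matrices and a scalar. Triples carry the entrywise inner product and its norm. Put $\chi_h=(x_hx_h^\top,u_hu_h^\top,1)$, and let $r_h=\tilde c_h-\langle\omega_h,\chi_h\rangle$ be the residual. With $h^+=\min\{h+\ell,H\}$, we estimate (2) by
$$g_h=2\hat R_hu_h+2\sum_{t=h+1}^{h^+}\hat G_{t-h}^\top\hat Q_tx_t+\frac{d_u}{\delta^2}\,\eta_h\sum_{t=h}^{h^+}r_t .\tag{5}$$

**Algorithm 1.** If $N\ge K$, play zero throughout. Otherwise:

1. **Warm-up.** In episodes $k\le N$, draw $u_{k,1}$ uniformly from the unit sphere and play zero afterwards. Set $\hat G_j=\frac{d_u}N\sum_{k\le N}x_{k,j+1}u_{k,1}^\top$ for $1\le j\le\min\{\ell,H-1\}$, and $\hat G_j=0$ otherwise.
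2. Set $V_h=\lambda I$. Start $M_h$ and every learned quantity at zero.
3. In each later episode, play (4). At its end, compute (5) and update, for all $h<H$,
$$V_h\leftarrow V_h+\phi_h\phi_h^\top,\qquad M_h\leftarrow\mathop{\arg\min}_{\|M\|\le\Lambda}\big\|M-M_h+g_h\phi_h^\top V_h^{-1}\big\|_{V_h}.$$
4. In configuration (a), also update $\hat A_h\leftarrow\operatorname{Proj}\big(\hat A_h-\sqrt{m/K}\,(z_h-\hat y_{h+1})\hat y_h^\top\big)$ for $h<H$.
5. In configuration (c), also update $\omega_h\leftarrow\operatorname{Proj}\big(\omega_h+r_h\chi_h/\|\chi_h\|^2\big)$ for $h\le H$.

The projections are in the entrywise norm, onto $\{\|\hat A\|\le C\}$ and $\{\|\hat Q\|,\|\hat R\|\le C,\ |\hat b|\le\Lambda\}$ respectively.

### 3.2 Well-definedness of the Control

Each update of $M_h$, $\hat A_h$ or $\omega_h$ is a projection onto a compact convex set, so it has a unique solution. Define the warm-up error
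$$\varepsilon=\sum_{j=1}^{H-1}\|\hat G_j-G_j\|.$$

**Proposition 2.** *Surely, $\|\phi_h\|,\|u_h\|,\|x_h\|,c_h,|r_h|\lesssim1$ and $\|\hat y_h-y_h\|\lesssim\varepsilon$.*

*Proof.* The constraints give $\|\phi_h\|\le C\Lambda\sqrt\ell$ and $\|u_h\|\le C\Lambda^2\sqrt\ell+1$. Also $\|y_h\|\le2C^2\le\Lambda$ and $\sum_j\|G_j\|\le\Lambda$, which bounds $x_h$, $c_h$ and $r_h$. Finally,
$$\hat y_h=\operatorname{clip}\Big(y_h+\sum_j(G_j-\hat G_j)u_{h-j}\Big),\tag{6}$$
and clip is 1-Lipschitz and fixes $y_h$. ∎

## 4 Regret Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold. Run configuration (a) if $m\le K^{1/3}$, and (b) otherwise. Then*
$$\mathrm{Reg}(K)\lesssim H\min\{d_u\sqrt{mK},\ d_uK^{2/3},\ K\}.$$

**Theorem 2.** *Let Assumptions 1 and 3 hold. For $A$ of any rank, configuration (c) has*
$$\mathrm{Reg}(K)\lesssim H\min\{d_u\sqrt K,\ K\}.$$

Playing zero costs $\lesssim HK$. It therefore suffices to prove $\mathrm{Reg}(K)\lesssim HN$ when $N<K$.

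### 4.1 Part I: The Gradient Estimates Are Nearly Unbiased

Let $\mathcal E$ be the event $\{\varepsilon\le1/(2C\Lambda\sqrt\ell)\}$.

**Lemma 1.** *$\mathbb E\varepsilon^2\lesssim N/K$ and $\mathbb P(\mathcal E^c)\lesssim N/K$.*

A perturbation $\eta_h$ changes later states and hence later controls, while (2) holds those controls fixed. By (6), this reaction passes only through $G_j-\hat G_j$, so the resulting bias is small.

**Lemma 2.** *Let $\mathbb E_{\eta_h}$ average over $\eta_h$ with all other sources of randomness fixed. On $\mathcal E$,*
$$\big\|\mathbb E_{\eta_h}[g_h-\nabla_hF(u)]\big\|\lesssim\varepsilon+\delta .$$

Both lemmas are proved in Appendix B.

### 4.2 Part II: Bound the Regret under $\mathcal E$

In the next three statements, expectations are conditional on a warm-up outcome in $\mathcal E$, and $k$ runs over $N<k\le K$. We write $V_{k,h}$ for $V_h$ after episode $k$. The feature error is $e_h=z_h-Ay_h$ in configuration (a), and $e_h=\hat y_h-y_h$ otherwise.

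**Proposition 3.**
$$\sum_k\mathbb E[F_k(u_k)-F_k(u_k^*)]\lesssim H(N+K\varepsilon^2)+\sum_{k,\,h<H}\mathbb E\|e_{k,h}\|^2+\sum_{k,\,h<H}\mathbb E\big[\|g_{k,h}\|^2\|\phi_{k,h}\|^2_{V_{k,h}^{-1}}\big].\tag{7}$$

The rank enters through the following lemma.

**Lemma 3.** *In configuration (a), for each $h<H$,*
$$\sum_k\mathbb E\|e_{k,h}\|^2\lesssim\sqrt{mK}+K\varepsilon^2,\qquad\sum_k\mathbb E\|\phi_{k,h}\|_{V_{k,h}^{-1}}^2\lesssim m+\frac{\sqrt{mK}+K\varepsilon^2}\lambda .$$

Under Assumption 3, we control the size of $g_h$ instead.

**Lemma 4.** *In configuration (c), under Assumption 3, $\sum_k\mathbb E\,r_{k,h}^2\lesssim\sqrt K$ for each $h\le H$.*

These three statements are proved in Appendices C and D.

*Proof of Theorems 1 and 2.* By Proposition 2 and Lemma 1, the warm-up and the event $\mathcal E^c$ each contribute $\lesssim HN$. On $\mathcal E$, average (7) over the warm-up and use $K\,\mathbb E\varepsilon^2\lesssim N$. The first two terms are then $\lesssim HN$, by Lemma 3 in configuration (a) and by Proposition 2 otherwise.

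For the last term, (5) gives
$$\|g_h\|^2\lesssim1+\frac{d_u^2K}N\sum_{t=h}^{h^+}r_t^2\lesssim\frac{d_u^2K}N .$$

- In (a), Lemma 3 and $N/\lambda\le m$ bound the last term by $Hd_u^2Km/N\le HN$.
- In (b), $\|\phi\|^2_{V^{-1}}\lesssim1/\lambda=d_u/N$ bounds it by $Hd_u^3K^2/N^2\le HN$.
- In (c), the same inequality and Lemma 4 bound it by $H\frac{d_u}N\big(K+\frac{d_u^2K^{3/2}}N\big)\le2HN$.

All three bounds hold in the sense of $\lesssim$. ∎

If the costs are known, run (c) with $\omega_h=(Q_h,R_h,0)$ fixed and $r_h=0$. The same proof then gives the bound of Theorem 2 under Assumption 1 alone.

## 5 Lower Bounds

**Theorem 3.** *There is an absolute $c>0$ with the following property. Let $K,H\ge2$ and $m,d_u\ge1$. In each case below, there are a dimension $d$, dynamics and distributions such that every agent, even one told all of these, has the stated regret for some cost matrices. Assumptions 1 and 2 hold with $C=4$.*

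1. *With noisy costs and regular $x_{k,1},w_{k,h}$:* $\ \mathrm{Reg}(K)\ge cH\min\{d_u\sqrt{mK},\,d_uK^{2/3},\,K\}$.
2. *With exact costs: the same bound.*
3. *Under Assumption 3, if $m\ge\sqrt K$:* $\ \mathrm{Reg}(K)\ge cH\min\{d_u\sqrt K,K\}/\log^{1/4}K$.
4. *With exact costs and Assumptions 1–4 of Wang and Yang (2020), if $H=2$ and $2d_u\le m\le K^{1/3}$:* $\ \mathrm{Reg}(K)\ge c\,d_u\sqrt{mK}$.

Cases 1 and 2 match Theorem 1. They also show that Theorem 2 needs both exactness and regularity. Case 3 matches Theorem 2. Case 4 has a rank-$m$ controllable pair, isotropic noise and an exciting initial distribution.

**The instances.** Let $q=d_u$ and $x=(a,b,v)\in\mathbb R^p\times\mathbb R^q\times\mathbb R^D$, with
$$a_{h+1}=\tfrac12a_h+w_h^a,\qquad b_{h+1}=u_h,\qquad v_{h+1}=w_h^v .$$
Thus $\operatorname{rank}A=p$. The vectors $a_1$ and $w_h^a$ are uniform on $\{\pm1/(2\sqrt p)\}^p$, and $b_1=0$, $v_1=0$. The noise $w_h^v$ is symmetric, independent of the rest, and has norm at most $1/2$.

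Take $R_h=I$, $Q_1=2I$, and for $h\ge2$,
$$x^\top Q_hx=2\|x\|^2+2\theta\,b^\top S_ha+v^\top Z_hv,\qquad S_h\in\{\pm1\}^{q\times p}.\tag{8}$$
If $\theta\|S_h\|\le1$ and $\|Z_h\|\le1$, then $I\preceq Q_h\preceq3I$. The symmetric matrices $Z_h$ are drawn independently, once, before the interaction. They do not affect the optimal policy. Their role is to make exact costs look noisy.

Fix $h\ge2$, and put $v_k=v_{k,h}$ and $\nu_k=v_k^\top Z_hv_k+\xi_{k,h}$.

**Definition 1.** The instance has *noise level* $\tau$ if, for each $h\ge2$, the law of $(v_k,\nu_k)_{k\le K}$ is within total variation distance $1/100$ of a law of the following kind. We have $\nu_k=\mu_k+\zeta_k$, where the $\zeta_k$ are i.i.d. and independent of $(v_k,\mu_k)_{k\le K}$. Their density $f$ satisfies
$$\int\sqrt{f(z)f(z-t)}\,dz\ge1-t^2/\tau^2\quad\text{for all }t.$$

**Lemma 5.** *At noise level $\tau$, every agent has, for some admissible costs of the form (8),*
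$$\mathrm{Reg}(K)\ge c'H\min\Big\{\tau q\sqrt{pK},\ \frac{qK}{p+q}\Big\},$$
*where $c'>0$ is absolute.*

Lemma 5 is proved in Appendix E. Appendix F computes $\tau$ in each case and deduces Theorem 3.

## 6 Conclusion

When the cost matrices must be learned from scalar feedback, the minimax regret grows as $\sqrt m$ until it reaches the rank-free rate $K^{2/3}$. Exact costs together with regular noise restore the rate $\sqrt K$ at every rank.

Our bounds are in expectation, and the algorithm takes $m$ and $K$ as inputs. The factor $H$ in the lower bounds uses costs that vary with $h$. We have not determined the exact rate under Assumption 3 when $m<\sqrt K$.

## Appendix A. Proof of Proposition 1

**(i)** Comparison with the zero control gives $I\preceq\Psi_h\preceq\psi I$, where $\psi=2C^4$. By (1),
$$\bar A_h^\top\Psi_{h+1}\bar A_h\preceq\Psi_h-I\preceq(1-1/\psi)\Psi_h .$$
Hence a product of $n$ consecutive $\bar A_h$ has norm at most $\sqrt\psi\,e^{-n/(2\psi)}$. Also $\|L_h\|\le C\psi$ and $\|\mathcal K_h\|\le C^2\psi$.

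Let $x_h^*$ be the optimal trajectory and $s_h=x_h^*-y_h$. Then $s_1=0$,
$$s_{h+1}=\bar A_hs_h-BL_hAy_h,\qquad u_h^*=-L_hAy_h+\mathcal K_hs_h .$$
Unrolling gives $T_{h,0}=-L_h$ and $T_{h,j}=-\mathcal K_h\bar A_{h-1}\cdots\bar A_{h-j+1}BL_{h-j}$. Therefore
$$C\|T_{h,j}\|\le C^5\psi^{5/2}e^{-(j-1)/(2\psi)}\le C_1e^{-j/C_1}.$$
The bound on $G_j$ follows directly from Assumption 1.

**(ii)** We have $\mathcal H=\operatorname{diag}(R_h)+\mathbf G^\top\operatorname{diag}(Q_h)\mathbf G$, where $\mathbf G$ is block Toeplitz with blocks $G_j$. Since $\|\mathbf G\|\le\sum_j\|G_j\|\le\Lambda$, the bounds on $\mathcal H$ follow.

By dynamic programming, $u^*$ minimizes $\mathbb EF$ over causal controls. Differentiating $\mathbb EF(u^*+tv)$ at $t=0$ gives $\mathbb E\langle\nabla F(u^*),v\rangle=0$ for causal $v$. Both identities follow by expanding $F$ around $u^*$. ∎

## Appendix B. Proofs of Lemmas 1 and 2

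**Proof of Lemma 1.** During the warm-up, $x_{k,j+1}=y_{k,j+1}+G_ju_{k,1}$. The matrices $d_ux_{k,j+1}u_{k,1}^\top$ are thus independent over $k$, with mean $G_j$ and Frobenius norm $\lesssim d_u$. So $\mathbb E\|\hat G_j-G_j\|_F^2\lesssim d_u^2/N$ for $j\le\min\{\ell,H-1\}$.

The remaining terms of $\varepsilon$ sum to at most $1/K$ by (3). In every configuration $N^2\ge d_u^2K$, so $\mathbb E\varepsilon^2\lesssim N/K$. Markov's inequality gives the second claim. ∎

**Proof of Lemma 2.** View the episode as a function of $\eta=\eta_h$ on the ball of radius $\delta$. The learned parameters do not change within the episode.

**Step 1: Later controls barely react.** Let $u,u'$ be the controls for two values $\eta,\eta'$, and put $\kappa=\max_t\|u_t-u_t'\|$. They agree before step $h$, and $u_h-u_h'=\eta-\eta'$. By (6), $\|\hat y_t-\hat y_t'\|\le\varepsilon\kappa$ for all $t$. So for $t>h$,
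$$\|u_t-u_t'\|\le C\Lambda\sqrt\ell\,\varepsilon\kappa\le\kappa/2 .$$
It follows that $\kappa=\|\eta-\eta'\|$. For $t>h$, both $u_t$ and $x_t-G_{t-h}\eta$ therefore have Lipschitz constant $\lesssim\varepsilon$.

**Step 2: Linearize the residuals.** Put $\rho(\eta)=\sum_{t=h}^{h^+}r_t$ and
$$\gamma(\eta)=2(R_h-\hat R_h)u_h+2\sum_{t=h+1}^{h^+}G_{t-h}^\top(Q_t-\hat Q_t)x_t .$$
Apply $z^\top Xz-z'^\top Xz'=(z+z')^\top X(z-z')$ to each quadratic form in $\rho$. By Step 1, every $x_t$ and $u_t$ differs from its value at $\eta=0$ by $\lesssim\delta$. We obtain
$$|\rho(\eta)-\rho(\eta')-\langle\gamma(0),\eta-\eta'\rangle|\lesssim(\varepsilon+\delta)\|\eta-\eta'\|,\qquad\|\gamma(\eta)-\gamma(0)\|\lesssim\delta .$$

**Step 3: Average over the sphere.** Let $\varphi$ be $L$-Lipschitz and let $v$ be a unit vector. The reflection $\eta'=\eta-2\langle v,\eta\rangle v$ preserves the law of $\eta$. Hence
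$$|\mathbb E[\langle v,\eta\rangle\varphi(\eta)]|=\tfrac12\big|\mathbb E[\langle v,\eta\rangle(\varphi(\eta)-\varphi(\eta'))]\big|\le L\,\mathbb E\langle v,\eta\rangle^2=L\delta^2/d_u .$$
Take $\varphi(\eta)=\rho(\eta)-\langle\gamma(0),\eta\rangle$ and use $\mathbb E\eta\eta^\top=\delta^2I/d_u$. This gives
$$\Big\|\frac{d_u}{\delta^2}\mathbb E[\eta\rho(\eta)]-\mathbb E\gamma(\eta)\Big\|\lesssim\varepsilon+\delta .$$
Finally, the first two terms of (5) plus $\gamma(\eta)$ differ from (2) by $\lesssim\varepsilon$. This includes the terms with $t>h^+$, because $\hat G_j=0$ for $j>\ell$. ∎

## Appendix C. Proof of Proposition 3

**Step 1: The comparator.** Let $P$ project onto the range of $A$, and set $T_{h,j}=0$ for $j\ge h$. Define $M_h^*=[T_{h,j}P]_{0\le j<\ell}$ in configuration (a), and $M_h^*=[T_{h,j}A]_{0\le j<\ell}$ otherwise.

Each block has rank at most $N/\lambda$. Proposition 1 and (3) then give $\|M_h^*\|\le\Lambda$ and $\lambda\|M_h^*\|_F^2\le\Lambda^2N$. They also show that $\beta_h=M_h^*\phi_h-u_h^*$ satisfies
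$$\|\beta_h\|\lesssim\frac1K+\sum_{j<\ell}\|e_{h-j}\|.\tag{9}$$
With $\Delta_h=(M_h-M_h^*)\phi_h$, we have $u-u^*=\Delta+\beta+\eta$. All these sequences are causal.

**Step 2: Telescoping.** Projection in the $V_{k,h}$-norm does not increase the distance to $M_h^*$. Omitting $h$,
$$\|M_{k+1}-M^*\|_{V_k}^2\le\|M_k-M^*\|_{V_{k-1}}^2+\|\Delta_k\|^2-2\langle g_k,\Delta_k\rangle+\|g_k\|^2\|\phi_k\|_{V_k^{-1}}^2 .$$
Summing over $k$ and $h$,
$$\sum_{k,h}\big(2\langle g_{k,h},\Delta_{k,h}\rangle-\|\Delta_{k,h}\|^2\big)\le\Lambda^2HN+\sum_{k,h}\|g_{k,h}\|^2\|\phi_{k,h}\|^2_{V_{k,h}^{-1}}.\tag{10}$$

**Step 3: Strong convexity.** The vector $\Delta_h$ does not depend on $\eta_h$. Write $\iota_h=\mathbb E_{\eta_h}[g_h-\nabla_hF(u)]$. By Proposition 1(ii), in each episode,
$$\mathbb E\langle g,\Delta\rangle=\mathbb E\big\langle2\mathcal H(\Delta+\beta+\eta)+\iota,\Delta\big\rangle\ge\mathbb E\|\Delta\|^2-\tfrac14\mathbb E\|2\mathcal H(\beta+\eta)+\iota\|^2 .$$
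By Lemma 2, the subtracted term is $\lesssim\mathbb E\|\beta\|^2+H(\varepsilon^2+\delta^2)$. Insert this into (10), and use (9) and $K\delta^2=N$. This bounds $\sum_k\mathbb E\|\Delta_k\|^2$ by the right side of (7).

The regret of an episode is $\mathbb E\|\Delta+\beta+\eta\|_{\mathcal H}^2$, so (7) follows. ∎

## Appendix D. Proofs of Lemmas 3 and 4

**Proof of Lemma 3.**

**Step 1: Forecast error.** Let $\alpha=\sqrt{m/K}$ and $\bar e=(\hat A_h-A)\hat y_h$. By Proposition 2,
$$z_h-\hat y_{h+1}=\bar e-w_h+s,\qquad\|s\|\lesssim\varepsilon,\qquad\|e_h-\bar e\|\lesssim\varepsilon .$$
The matrix $A$ is feasible, so one update increases $\|\hat A_h-A\|_F^2$ by at most
$$-2\alpha\langle\bar e-w_h+s,\bar e\rangle+\alpha^2\|z_h-\hat y_{h+1}\|^2\|\hat y_h\|^2 .$$
Here $\mathbb E\langle w_h,\bar e\rangle=0$ and $2\langle\bar e+s,\bar e\rangle\ge\|\bar e\|^2-\|s\|^2$. Since $\|A\|_F^2\le C^2m$, summing gives
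$$\sum_k\mathbb E\|\bar e_k\|^2\lesssim m/\alpha+\alpha K+K\varepsilon^2 .$$
This proves the first claim.

**Step 2: The determinant.** Omit $h$. We have
$$\|\phi_k\|^2_{V_k^{-1}}=1-\frac{\det V_{k-1}}{\det V_k}\le\log\frac{\det V_k}{\det V_{k-1}},$$
so the sum over $k$ is at most $\log\det(V_K/\lambda)$.

Split $\mathbb R^{\ell d}$ into $\mathcal U=(\operatorname{range}A)^\ell$, of dimension at most $\ell m$, and $\mathcal U^\perp$. By Fischer's inequality, the determinant is at most the product of the determinants of the two diagonal blocks. Using $\log\det(I+X)\le\operatorname{tr}X$ on the second block,
$$\log\det(V_K/\lambda)\le\ell m\log\Big(1+\frac{K\max_k\|\phi_k\|^2}\lambda\Big)+\frac1\lambda\sum_k\operatorname{dist}(\phi_k,\mathcal U)^2 .$$
Now $\lambda\ge1$ and $\operatorname{dist}(\phi_{k,h},\mathcal U)^2\le\sum_{j<\ell}\|e_{k,h-j}\|^2$. Step 1 completes the proof. ∎

**Proof of Lemma 4.**

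**Step 1: Online regression.** Fix a feasible $\omega^\circ$, and let $r^\circ=c_h-\langle\omega^\circ,\chi_h\rangle$. One update increases $\|\omega_h-\omega^\circ\|^2$ by at most
$$\frac{2r_hr^\circ-r_h^2}{\|\chi_h\|^2}\le\frac{2(r^\circ)^2-r_h^2/2}{\|\chi_h\|^2}.$$
Since $1\le\|\chi_h\|\lesssim1$,
$$\sum_kr_{k,h}^2\lesssim\|\omega^\circ\|^2+\sum_k(r_k^\circ)^2.\tag{11}$$

**Step 2: $y_h$ is regular.** Linear maps preserve regularity. Let $v=\sum_iv_i$, where the $v_i$ are independent, centered and regular, with covariances $\Sigma_i$. Then
$$\operatorname{Var}(v^\top Xv)=\sum_i\operatorname{Var}(v_i^\top Xv_i)+4\sum_{i<j}\operatorname{tr}(X\Sigma_iX\Sigma_j)\le C\sum_{i,j}\operatorname{tr}(X\Sigma_iX\Sigma_j),$$
because every trace is nonnegative. So $v$ is regular, and hence so is $y_h$.

**Step 3: A small comparator.** Let $\Sigma=\operatorname{Cov}(y_h)$ and $n=\lceil\sqrt K\rceil$. Let $\Pi$ project onto the orthogonal complement of the span of

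- the top $\min\{n,d\}$ eigenvectors of $\Sigma$,
- the vector $\mathbb Ey_h$, and
- the ranges of $G_1,\dots,G_\ell$.

Put $X=\Pi Q_h\Pi$ and $\omega^\circ=(Q_h-X,\ R_h,\ \mathbb E\,y_h^\top Xy_h)$. The matrix $Q_h-X$ has norm at most $C$ and rank at most $2(n+1+\ell d_u)$. Since $N<K$ forces $d_u<\sqrt K$, the triple $\omega^\circ$ is feasible with $\|\omega^\circ\|^2\lesssim\sqrt K$.

We have $r^\circ=x_h^\top Xx_h-\mathbb E\,y_h^\top Xy_h$, and $\|\Pi(x_h-y_h)\|\lesssim1/K$ by (3). Thus $\mathbb E(r^\circ)^2\lesssim K^{-2}+\operatorname{Var}(y_h^\top Xy_h)$. Since $X\,\mathbb Ey_h=0$ and $\|\Pi\Sigma\Pi\|\le\operatorname{tr}\Sigma/n$, Step 2 gives
$$\operatorname{Var}(y_h^\top Xy_h)\le C^3\|\Pi\Sigma\Pi\|_F^2\le C^3(\operatorname{tr}\Sigma)^2/n\lesssim K^{-1/2}.$$
Inserting both bounds into (11) proves the lemma. ∎

## Appendix E. Proof of Lemma 5

For an absolute $c_1$, the set $\mathcal S_0=\{S:\|S\|\le c_1\sqrt{p+q}\}$ contains at least half of all $q\times p$ sign matrices (Vershynin, 2012, Theorem 5.39). Flipping one entry of a member of $\mathcal S_0$ gives a member of $\mathcal S=\{S:\|S\|\le c_1\sqrt{p+q}+2\}$. Draw the $S_h$ independently and uniformly from $\mathcal S$, and set
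$$\theta^2=\min\Big\{\frac\tau{114}\sqrt{\frac pK},\ \frac1{(c_1\sqrt{p+q}+2)^2}\Big\}.$$
All the resulting costs are admissible. We may assume that the average regret is finite.

The terms of the total cost that involve $u_h$ have conditional mean $3\|u_h\|^2+\theta u_h^\top S_{h+1}a_h$. Therefore
$$\mathrm{Reg}(K)=\sum_{h<H}3\sum_k\mathbb E\big\|u_{k,h}+\tfrac\theta6S_{h+1}a_{k,h}\big\|^2 .$$
Fix $h$ and all cost matrices except $Q_{h+1}$. Write $S=S_{h+1}$, $u_k=u_{k,h}$, $a_k=a_{k,h}$ and $a_k'=a_{k,h+1}$. Let $\mathbb P_S$ be the law of the interaction and $\mathcal R(S)$ the $h$-th summand, both averaged over $Z_{h+1}$. It suffices to show that the mean $\bar{\mathcal R}$ of $\mathcal R$ over $\mathcal S$ is at least $K\theta^2q/400$.

We use two facts about the states. First, $\mathbb Ea_ka_k^\top=\sigma^2I$ with $1/(4p)\le\sigma^2\le1/p$. Second, $|a'_{k,j}|\le1/\sqrt p$ for every coordinate $j$.

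**Step 1: Small regret identifies $S$ and limits exploration.** Let $\mathcal G_k$ be generated by the agent's random seed and the observations before episode $k$. Put
$$U_k=\sigma^{-2}\,\mathbb E[u_ka_k^\top\mid\mathcal G_k].$$
Within episode $k$, no observation made before $u_k$ involves $Q_{h+1}$. So $U_k$ is the same function of the data for every $S$. By Bessel's inequality,
$$\mathbb E\big[\|u_k+\tfrac\theta6Sa_k\|^2\mid\mathcal G_k\big]\ge\sigma^2\|U_k+\tfrac\theta6S\|_F^2 .$$
Let $\hat S=-\operatorname{sign}(\sum_kU_k)$ entrywise, with $\operatorname{sign}0=1$. Convexity gives
$$\mathcal R(S)\ge\frac{K\theta^2}{48p}\sum_{i,j}\mathbb P_S(\hat S_{ij}\ne S_{ij}).\tag{12}$$
Let $W_i=\sum_ku_{k,i}^2$ be the energy in coordinate $i$. Since $\mathbb E\|Sa_k\|^2\le q$,
$$\sum_i\mathbb E_SW_i\le\mathcal R(S)+K\theta^2q.\tag{13}$$

**Step 2: Limited exploration cannot identify $S$.** Let $S'$ be $S$ with entry $(i,j)$ flipped. Put $W_0=p\tau^2/(3200\theta^2)$, so that $W_0\ge4K\theta^2$. We claim that
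$$\mathbb P_S(\hat S_{ij}\ne S_{ij})+\mathbb P_{S'}(\hat S_{ij}\ne S'_{ij})+\mathbb P_S(W_i>W_0)\ge0.88.\tag{14}$$

The matrix $Q_{h+1}$ enters the observations only through
$$o_k=2\theta\,u_k^\top Sa_k'+\nu_k .$$
Pass to the idealized law of Definition 1. This changes any probability by at most $0.01$. Then fix all randomness except $(\zeta_k)$, so that $u_k$ is a function of $o_1,\dots,o_{k-1}$. The conditional laws of $o_k$ under $S$ and $S'$ have Hellinger affinity at least $1-t_k$, where
$$t_k=16\theta^2u_{k,i}^2/(p\tau^2).$$

Modify both experiments by setting $o_k=\nu_k$ from the first $k$ at which $\sum_{k'\le k}u_{k',i}^2>W_0$. This changes neither the event $\{W_i\le W_0\}$ nor the data on it. In the modified experiments we may take $t_k=0$ from that time on, so $\sum_kt_k\le1/200$ always.

If $\sum_kt_k\le\beta\le1$ always, then the joint laws have affinity at least $1-\beta$. Indeed, induction on the number of observations bounds it below by $(1-t_1)(1-\beta+t_1)\ge1-\beta$. The total variation distance is then at most $\sqrt{2\beta}$, which is $0.1$ here.

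Averaging over the fixed randomness and returning to the original law,
$$\mathbb P_S(\hat S_{ij}=S_{ij},\ W_i\le W_0)\le\mathbb P_{S'}(\hat S_{ij}=S_{ij})+0.12 .$$
This implies (14).

**Step 3: Averaging.** Average (14) over $S\in\mathcal S_0$ and over $(i,j)$. For fixed $(i,j)$, the map $S\mapsto S'$ is injective into $\mathcal S$, and $|\mathcal S|\le2|\mathcal S_0|$. By (12), (13) and Markov's inequality,
$$0.88\le\frac{192\,\bar{\mathcal R}}{K\theta^2q}+\frac{2\bar{\mathcal R}+K\theta^2q}{4K\theta^2q}.$$
Hence $\bar{\mathcal R}\ge K\theta^2q/400$. Summing over the $H-1\ge H/2$ steps proves the lemma. ∎

## Appendix F. Proof of Theorem 3

Let $f_0(z)=\cos^2(\pi z/2)$ on $[-1,1]$. Its affinity with a shift by $t$ is at least
$$1-\tfrac12t^2\|(\sqrt{f_0})'\|_{L^2}^2=1-\pi^2t^2/8 .$$

**Case 1.** Take $D=0$ and give $\xi$ the density $f_0$. The noise level is $1/2$. Vectors with independent symmetric two-point coordinates are regular.

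Choose $p=\min\{m,\lceil K^{1/3}\rceil\}$. Then $K/p\ge\sqrt{pK}/3$ and $qK/(p+q)\ge\frac12\min\{qK/p,K\}$. Lemma 5 gives the claim.

**Case 2.** Take $\xi=0$ and $D=50K^2$. Let $w^v$ be $\pm\frac12$ times a uniformly random standard basis vector. Let $Z_h$ be diagonal, with i.i.d. entries of density $f_0$.

With probability at least $0.99$, the $K$ basis vectors drawn at a given step are distinct. Given this, the $4\nu_k$ are i.i.d. with density $f_0$, independently of the $v_k$. The noise level is therefore $1/8$. Choose $p$ as in Case 1.

**Case 3.** Take $\xi=0$, $D=2n$ and $w^v=(s,s')/\sqrt{8n}$, with $s,s'$ independent and uniform on $\{\pm1\}^n$. Assumption 3 holds. Let $\Gamma$ be an $n\times n$ standard Gaussian matrix, and put
$$Z_h=\frac1{6\sqrt n}\begin{pmatrix}0&\Gamma\\\Gamma^\top&0\end{pmatrix}.$$
Replace $Z_h$ by zero if its norm exceeds 1. The bound $\mathbb P(\|\Gamma\|>2\sqrt n+t)\le2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35) shows that this has probability below $1/200$.

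Without the replacement, $(\nu_k)$ given $(v_k)$ is Gaussian with covariance
$$\frac1{576n}\cdot\frac{\Xi^\top\Xi}{n^2},$$
where $\Xi$ has columns $\Xi_k=s_k\otimes s_k'\in\mathbb R^{n^2}$. These columns are independent and isotropic, with norm exactly $n$. For such matrices with $n^2\ge K$, Vershynin (2012, Theorem 5.62) gives, for an absolute $c_2$,
$$\mathbb E\Big\|\frac{\Xi^\top\Xi}{n^2}-I\Big\|\le c_2\sqrt{\frac{\mathsf m\log K}{n^2}},\qquad\mathsf m=\mathbb E\max_k\sum_{k'\ne k}\frac{\langle\Xi_k,\Xi_{k'}\rangle^2}{n^2}.$$
Given $\Xi_k$, the summands are independent, with mean 1 and second moment at most 9. Each of the $K$ sums thus has variance at most $9K$, so $\mathsf m\le K+\sqrt{9K^2}=4K$.

Take $n=\lceil c_3\sqrt{K\log K}\rceil$ with a large absolute $c_3$. By Markov's inequality, $\Xi^\top\Xi/n^2\succeq I/2$ with probability at least $1-1/200$. On that event, $(\nu_k)$ is distributed as the sum of an $\mathcal N(0,I/(1152n))$ vector and an independent Gaussian vector.

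Two Gaussians of variance $\tau^2$ whose means differ by $t$ have affinity $e^{-t^2/(8\tau^2)}$. So the noise level is
$$\tau=(1152n)^{-1/2}\asymp(K\log K)^{-1/4}.$$
Lemma 5 with $p=\lceil\sqrt K\rceil\le m$ gives the claim.

**Case 4.** Let $p=m-q\ge q$ and $d=200K^2$. In the standard basis $(\mathbf e_i)$, define:

- $Bu=\sum_{i\le q}u_i\mathbf e_i$;
- $A\mathbf e_i=\frac12\mathbf e_{i+q}$ for $i\le p$, and $A\mathbf e_i=0$ otherwise;
- $x_1$ uniform on $\{\pm1/(2\sqrt p)\}^m\times\{0\}$;
- $w$ uniform on $\{\pm\mathbf e_i/8:i\le d\}$.

Use (8) for $Q_2$, where $b$ is the first $q$ coordinates, $a$ is the next $p$, and $v$ is the rest. Draw $Z_2$ as in Case 2.

The pair $(A,B)$ is supported and controllable on the first $m$ coordinates. The noise is isotropic, and the $m$-th eigenvalue of $\mathbb Ex_1x_1^\top$ is $1/(4p)$. Let $a_1$ denote the first $p$ coordinates of $x_1$. The optimal control is $-\frac\theta6S_2a_1$, so $\|A+B\mathcal K_1\|\le\frac23$, and $\frac23+2\|w\|\le1$. The gain in (1) is Lipschitz in $(A,B)$ on bounded sets. These are the assumptions of Wang and Yang.

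The regret identity and Step 1 of Appendix E hold unchanged. With probability at least $1-(Km+K^2/2)/d\ge0.99$, no noise vector hits the first $m$ coordinates and no coordinate is hit twice. The interaction is thus within total variation distance $0.01$ of one in which $a_k'=a_k/2$ and the $64\nu_k$ are i.i.d. with density $f_0$.

Steps 2 and 3 now apply with $\tau=1/128$. Since $p\ge m/2$ and $K/m\ge\sqrt{mK}$, the regret is at least $c\,d_u\sqrt{mK}$. ∎
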